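# Make the Proof for Sparse SAM Simpler: A One-Step Comparison Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Sharpness-Aware Minimization (SSAM) multiplies the weight perturbation of SAM by a binary mask. Mi et al. showed that it converges at the rate $O(\log T/\sqrt T)$ on smooth non-convex problems. Their proof, like the later ones known to us, expands the loss along the perturbed step and must then control the interaction of perturbation, noise and gradient. We show that this work can be skipped. An SSAM step lands within $L\eta_t\rho_t$ of the SGD step taken from the same point, and a loss with bounded gradient is Lipschitz. Two displayed inequalities then give the rate for every mask. One more estimate, used only at the first step, gives the published constants for all $T\ge3$, without the published restriction on the radius. For $T\le2$ the published inequality is false.

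## 1 Introduction

Sharpness-Aware Minimization (SAM) [5] updates the weights with a gradient evaluated at a nearby, adversarially perturbed point. Mi et al. [10] proposed Sparse SAM (SSAM), which perturbs only the coordinates selected by a mask. Their main theorem [10, Theorem 2] says that masking preserves the $O(\log T/\sqrt T)$ convergence rate.

Their argument first analyzes dense SAM through a full-gradient ascent point. It then repeats the analysis with an added masking error, using five lemmas in all. Later analyses are shorter, but they still estimate the inner product and the second moment of the perturbed gradient. This suggests a question:

<p align="center"><i>Does the proof have to expand the loss along the perturbed step?</i></p>

It does not. We expand along the ordinary SGD step and pay for the distance between the two endpoints with the Lipschitz constant of the loss. Our contributions are the following.

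- We prove the convergence of SAM and SSAM together, with no auxiliary lemma and no estimate involving the mask (Theorem 1).
- We obtain the main theorem of [10] with its exact constants, for every radius and every $T\ge3$ (Theorem 2).
- We give examples showing that the published statement fails for $T\le2$, and also fails without the hypotheses that appear only in its proof (Section 5).

## 2 Related Work

**Convergence of SAM.** Zhuang et al. [15] obtained the rate $O(\log T/\sqrt T)$ with a decaying radius, and Andriushchenko and Flammarion [3] analyzed unnormalized SAM. The argument of [10] reappears in its extended version [11], and its dense part is followed in recent work [12]. Si and Yun [13] studied constant radii. Li and Giannakis [8] observed that convergence holds for any perturbation direction, using a horizon-dependent step size and no gradient bound. The irrelevance of the direction is therefore their observation, not ours.

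**Inexact gradients.** Gradient methods with errors are classical [4], and Khanh et al. [7] treated deterministic SAM as such a method. The shortest earlier arguments we know are the descent lemma for biased SGD of Ajalloeian and Stich [2] and its deterministic counterpart for SAM, as given by Adly and Le [1, Lemma 1]. Section 3.2 compares our proof with this route.

**Auxiliary iterates.** Comparing an algorithm with an idealized iterate is a familiar device in asynchronous optimization [9] and error feedback [14]. There the auxiliary sequence runs throughout training, whereas ours restarts at every step. Our estimate for the SGD step is the standard one of Ghadimi and Lan [6]. What we contribute is the combination of these tools, which we have not seen used for SAM, and the first-step estimate that yields the published constants.

## 3 Rethinking the Convergence Proof of SSAM

### 3.1 Preliminary

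Let $f:\mathbb R^d\to\mathbb R$ be differentiable, and let $g_t(\cdot)$ be the stochastic gradient on the $t$-th batch. Starting from a fixed $w_1$, SSAM performs, for $t=1,\dots,T$,

$$
\epsilon_t=\rho_t\,\frac{g_t(w_t)}{\|g_t(w_t)\|}\odot m_t,\qquad
w_{t+1}=w_t-\eta_t\,g_t(w_t+\epsilon_t),\tag{1}
$$

where $\eta_t=\eta_0/\sqrt t$ and $\rho_t=\rho_0/\sqrt t$. We set $\epsilon_t=0$ if $g_t(w_t)=0$. The mask $m_t\in\{0,1\}^d$ may depend on the past and on the current batch. This covers both mask rules of [10], and the all-ones mask gives SAM. We use only the fact that $\|\epsilon_t\|\le\rho_t$.

Write $\log$ for the natural logarithm, and put

$$
\Delta=f(w_1)-\mathbb Ef(w_{T+1}),\qquad H_T=\sum_{t=1}^T\frac1t\le1+\log T.
$$

The sums in [10] start at $t=0$ in the main text, where the schedules are undefined, and at $t=1$ in the appendix. We follow the appendix. The initial loss minus the final expected loss, written $f(w_0)-\mathbb Ef(w_T)$ in [10], is then our $\Delta$.

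### 3.2 Rethinking the Descent Step

**Where does the work in earlier proofs come from?** The smoothness inequality between $w_t$ and $w_{t+1}$ produces the terms

$$
\langle\nabla f(w_t),\,g_t(w_t+\epsilon_t)\rangle\qquad\text{and}\qquad\|g_t(w_t+\epsilon_t)\|^2 .
$$

Since $\epsilon_t$ depends on the batch, unbiasedness applies to neither term directly. Even the short route through [2] has several stages. In the notation of Section 4.2, one recenters the perturbed gradient, bounds its bias by $L\rho_t$, and bounds its variance by $(\sigma+L\rho_t)^2$. One then completes a square to absorb the bias. Reaching the constants of [10] further requires splitting the mixed term $\sigma\rho_t$ and estimating a second series besides $H_T$. In our proof the two terms above never arise.

**Do the published constants need a new proof?** They do. The appendix of [10] bounds $H_T$ by $\log T$, bounds $\sum t^{-3/2}$ by $\sum t^{-2}$, and bounds the squared distance between two unit vectors by $2$. None of these bounds holds in general. The rate is unaffected, but the constants are left unproved.

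## 4 Methodology

### 4.1 One-step comparison with SGD

At step $t$, consider the point that SGD would reach from $w_t$ on the same batch:

$$
v_t=w_t-\eta_t\,g_t(w_t).\tag{2}
$$

We analyze the move $w_t\to v_t\to w_{t+1}$. The first part contains no perturbation, so it is an ordinary unbiased step. The second part has length at most $L\eta_t\rho_t$ for every outcome, so it needs no probabilistic argument.

### 4.2 Theoretical analysis

**Assumption 1** (Bounded gradient). $\|\nabla f(w)\|\le G$ for all $w$.

**Assumption 2** (Bounded variance). Conditionally on the past, for every $w$, the vector $g_t(w)$ has mean $\nabla f(w)$ and satisfies $\mathbb E\|g_t(w)-\nabla f(w)\|^2\le\sigma^2$.

**Assumption 3** ($L$-smoothness). The maps $\nabla f$ and $g_t$ are $L$-Lipschitz, with $L>0$.

These hypotheses and the step-size condition $\eta_0\le1/L$ are the ones under which [10] argues. Unbiasedness and the Lipschitz property of $g_t$ are absent from its list of assumptions but are used in its Lemmas 2 and 4. The step-size condition is a hypothesis of its Lemmas 3 and 5.

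**Theorem 1.** *Let Assumptions 1–3 hold, with $0<\eta_0\le1/L$ and $\rho_0\ge0$. For any masks and every $T\ge1$, iteration (1) satisfies*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w_t)\|^2\le\frac{2\Delta}{\eta_0\sqrt T}+\bigl(L\sigma^2\eta_0+2LG\rho_0\bigr)\frac{H_T}{\sqrt T}.
$$

**Theorem 2** (The main theorem of [10]). *Under the same hypotheses, for any masks and every $T\ge3$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w_t)\|^2\le C_3\frac1{\sqrt T}+C_4\frac{\log T}{\sqrt T},\tag{3}
$$

*where*

$$
C_3=\frac2{\eta_0}\Bigl(\Delta+\eta_0L^2\rho_0^2(1+\eta_0L)\frac{\pi^2}6\Bigr),\qquad C_4=2\bigl(L\sigma^2\eta_0+LG\rho_0\bigr).
$$

These are the constants of [10], and its restriction $\rho_0\le G\eta_0/2$ is not needed. If $f$ is bounded below, then $\Delta\le f(w_1)-\inf f$. Either theorem then gives the rate $O(\log T/\sqrt T)$ for both SAM and SSAM. The full proofs are in **Appendix A**.

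## 5 Examples

We show that the conditions made explicit above cannot be omitted from (3). Let $\xi_t$ be independent uniform signs. Each example has $d=1$, $m_t=1$, $w_1=0$, $L=G=1$ and $\rho_0\le G\eta_0/2$. To obtain positive sparsity, append masked coordinates on which nothing depends.

**The range $T\ge3$.** Take $f(w)=1-\cos w$, $g_t(w)=\sin w+\xi_t$, $\sigma=1$ and $\rho_0=\eta_0^2$. Fix $T$ and let $\eta_0\to0$. Then

$$
w_{T+1}=-\eta_0\sum_{t\le T}\frac{\xi_t}{\sqrt t}+O(\eta_0^2),\qquad\text{so}\qquad\Delta=-\tfrac12\eta_0^2H_T+O(\eta_0^3).
$$

Hence $C_3+C_4\log T=\eta_0(2\log T-H_T)+O(\eta_0^2)$. For $T=1,2$ this is eventually negative, so (3) fails.

**The step size.** Take $f(w)=\sin w$, $g_t=f'$, $\sigma=0$ and $\rho_0=1/\eta_0$. Fix $T$ and let $\eta_0\to\infty$. Both $C_3$ and $C_4$ tend to $0$, while the left side of (3) is at least $1/T$.

**Smoothness of the batch gradient.** Take $f(w)=\sin w$, $\eta_0=1$, $\rho_0=1/2$ and $\sigma=2$. Given $T$, choose a smooth function $h$ with $|h|\le2$, $h(0)=2$, and $h(w)=-\operatorname{sign}w$ for $|w|\ge\rho_T$. Put $g_t(w)=(1+\xi_th(w))\cos w$. All hypotheses hold except that $g_t$ is not $L$-Lipschitz. At $w_t=0$ we get $\epsilon_t=\xi_t\rho_t$ and $g_t(\epsilon_t)=0$, so the iterates never move. The left side of (3) equals $1$, while the right side tends to $0$ as $T\to\infty$.

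## 6 Conclusion

Under a bounded gradient, an SSAM step is an SGD step followed by a displacement that raises the loss by at most $LG\eta_t\rho_t$. Summing this observation proves convergence for all masks at once. Estimating the first displacement locally recovers the published constants.

## A Proofs

Put $a_t=\mathbb E\|\nabla f(w_t)\|^2$, $\delta=L\eta_0\rho_0$ and $c_t=\eta_t-L\eta_t^2/2$. Since $\eta_0\le1/L$, we have $c_t\ge\eta_t/2\ge\eta_T/2$ for $t\le T$.

We use two facts of calculus. Assumption 1 makes $f$ a $G$-Lipschitz function, and Assumption 3 gives

$$
|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac L2\|y-x\|^2.\tag{4}
$$

All expectations below are finite, because $f$ is Lipschitz and each step has a finite second moment.

### A.1 Proof of Theorem 1

Apply (4) to the SGD step (2). By Assumption 2, $\mathbb E\langle\nabla f(w_t),g_t(w_t)\rangle=a_t$ and $\mathbb E\|g_t(w_t)\|^2\le a_t+\sigma^2$. Therefore

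$$
\mathbb Ef(v_t)\le\mathbb Ef(w_t)-c_ta_t+\frac{L\sigma^2\eta_0^2}{2t}.\tag{5}
$$

Next, $\|w_{t+1}-v_t\|=\eta_t\|g_t(w_t+\epsilon_t)-g_t(w_t)\|\le L\eta_t\rho_t=\delta/t$. Since $f$ is $G$-Lipschitz,

$$
f(w_{t+1})\le f(v_t)+\frac{G\delta}t.\tag{6}
$$

Add (5) to the expectation of (6) and sum over $t$:

$$
\frac{\eta_T}2\sum_{t=1}^Ta_t\le\sum_{t=1}^Tc_ta_t\le\Delta+\Bigl(\frac{L\sigma^2\eta_0^2}2+G\delta\Bigr)H_T .
$$

Dividing by $T\eta_T/2=\eta_0\sqrt T/2$ proves the theorem. ∎

### A.2 Proof of Theorem 2

To replace $H_T$ by $\log T$, we treat the first displacement differently. At $t=1$, in place of (6), use (4) with $x=w_2$ and $y=v_1$, followed by the AM–GM inequality:

$$
f(w_2)-f(v_1)\le\delta\|\nabla f(w_2)\|+\frac{L\delta^2}2\le\frac{\eta_0}6\|\nabla f(w_2)\|^2+\frac{\eta_0L^2\rho_0^2(3+\eta_0L)}2 .\tag{7}
$$

The coefficient of $a_2$ has room for the new gradient term. Indeed, for $T\ge3$,

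$$
c_2-\frac{\eta_0}6\ge\eta_0\Bigl(\frac1{\sqrt2}-\frac14-\frac16\Bigr)>0.29\,\eta_0>\frac{\eta_0}{2\sqrt3}\ge\frac{\eta_T}2 .
$$

The same summation as before therefore gives

$$
\frac{\eta_T}2\sum_{t=1}^Ta_t\le\Delta+\frac{\eta_0L^2\rho_0^2(3+\eta_0L)}2+\frac{L\sigma^2\eta_0^2}2H_T+G\delta\,(H_T-1).
$$

Now $3/2<\pi^2/6$ and $H_T-1\le\log T$. Also $H_T\le2\log T$, because $\log T>1$. The right side is thus at most $\frac{\eta_0}2(C_3+C_4\log T)$. Dividing by $\eta_0\sqrt T/2$ gives (3). ∎

## B Further Consequences

Nothing in this appendix is needed for Theorems 1 and 2.

**Independent batches.** Suppose the update in (1) uses a fresh gradient $g_t'$, which satisfies Assumption 2 conditionally on the past and on $\epsilon_t$. Then both theorems hold without any Lipschitz assumption on the stochastic gradients. To see this, replace $g_t(w_t)$ in (2) by

$$
\nabla f(w_t)+g_t'(w_t+\epsilon_t)-\nabla f(w_t+\epsilon_t).
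$$

This vector has conditional mean $\nabla f(w_t)$ and variance at most $\sigma^2$, so (5) holds. Moreover, $\|w_{t+1}-v_t\|=\eta_t\|\nabla f(w_t+\epsilon_t)-\nabla f(w_t)\|\le\delta/t$. The rest of Appendix A is unchanged.

**The companion bound for dense SAM.** For $\rho_0\le G\eta_0$, Theorem 1 of [10] states (3) for SAM with $2\Delta/\eta_0$ in place of $C_3$. Our Theorem 1 implies this for every $T$ once the step $H_T\le\log T$ in [10] is undone, that is, with $H_T$ in place of $\log T$. The version with $\log T$ holds for all $T\ge21$ and any masks, as follows.

Use the argument of (7) at the steps $t=3,\dots,8$, and use (6) at all other steps. Since the displacement is at most $\delta/t$ and $L\rho_0\le G$, these six steps satisfy

$$
f(w_{t+1})-f(v_t)\le\frac{\eta_0}6\|\nabla f(w_{t+1})\|^2+\frac{2G\delta}{t^2}.
$$

For $4\le s\le9$ we have $c_s-\eta_0/6\ge\eta_0(\frac13-\frac1{18}-\frac16)=\eta_0/9\ge\eta_T/2$, so the gradient terms are absorbed. After summation, the coefficient of $G\delta$ is

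$$
H_T-\sum_{t=3}^8\Bigl(\frac1t-\frac2{t^2}\Bigr)<H_T-0.66<\log T,
$$

because $H_T-\log T$ is decreasing and is below $0.63$ at $T=10$. The noise term is handled by $H_T\le2\log T$, as before. ∎

## C Limitation

Our argument relies on the gradient bound, which the theorem of [10] assumes. Analyses such as [2, 8] avoid that assumption, and we do not simplify them in that generality. For the companion bound of Appendix B, the version with $\log T$ fails for $T\le2$ by the first example of Section 5. For $3\le T\le20$ we prove that bound only with $H_T$. The main theorem, Theorem 2, has no such gap.
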